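# Optimal Rounds and Uploads for Agnostic Federated Learning under Star-Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Agnostic federated learning minimizes the worst mixture of $M$ client losses over a convex set of weights. We study $L$-smooth, possibly non-convex losses that are each star-convex about a common minimizer of this objective. Let $\kappa=LR^2/\varepsilon$, where $R$ is the initial distance and $\varepsilon$ the accuracy. Local gradients are exact, the downlink is free, and every client may report $\tilde O(M)$ scalars per round.

For every weight set, our method finds an $\varepsilon$-solution with probability $3/4$ in $O(\sqrt\kappa+\sqrt M\log\kappa)$ rounds, with $O(\sqrt{M\kappa}+M\log\kappa)$ vector uploads in total. If the losses are also Lipschitz, the weights are at most $a/M$, and all uploads pass through independent unbiased compressors with parameter $\omega$, it takes $\tilde O(\omega+(1+\omega\sqrt{a/M})\sqrt\kappa)$ rounds.

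For $\kappa\gtrsim M\log^2M$ and weight sets containing the uniform weights, the first two bounds are optimal among zero-respecting protocols, even on convex losses. The third is optimal up to logarithms for random sparsification.

## 1 Introduction

The cost of training across many devices is usually measured by the number of synchronization rounds and by the amount of data the devices upload. Both are well understood for the average of smooth convex losses,

$$\min_{\theta\in\mathbb R^d}\ \frac1M\sum_{i=1}^M f_i(\theta).\tag{1}$$

Acceleration gives about $\sqrt\kappa$ rounds. Variance reduction then lowers the traffic from $M\sqrt\kappa$ vectors to about $\sqrt{M\kappa}$, either by sampling clients or by compressing their messages.

**Definition 1.** A random map $\mathcal Q:\mathbb R^d\to\mathbb R^d$ is an *unbiased compressor* with parameter $\omega\ge1$ if $\mathbb E\mathcal Q(x)=x$ and $\mathbb E\|\mathcal Q(x)\|^2\le\omega\|x\|^2$ for every $x$.

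For example, `RandK` keeps $K$ random coordinates and rescales them. It has $\omega=d/K$.

An average can hide poor performance on unusual clients. The agnostic formulation (Mohri et al., 2019) therefore lets an adversary choose the weights from a nonempty closed convex subset $\Lambda$ of the simplex:

$$\min_{\theta\in\mathbb R^d}\ \Big[F(\theta)=\max_{\pi\in\Lambda}\sum_{i=1}^M\pi_if_i(\theta)\Big].\tag{2}$$

Our starting point is the paper that introduced `ADI`, a compressed method for (2) (Anonymous, 2026). To treat non-convex losses, it proposes a weighted Minty-type condition, which amounts to star-convexity of every loss about one point. It states a rate of order $\omega^{3/2}/\varepsilon$ for a surrogate criterion. Its authors also note that the terms caused by weighting get worse as compression gets stronger.

The techniques that are optimal for (1) face two obstacles here. They control variance through convexity between the current point and an old snapshot, and star-convexity gives no such inequality. In addition, a step computed from a few clients can raise the loss of a silent client, to whom the adversary then moves the weight. This leads to the following question.

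*Can the optimal round and upload complexities of convex averaging be attained together when the weights are adversarial and the losses are only star-convex?*

## 2 Our contribution

Our upper bounds assume smooth losses that are star-convex about a common minimizer of (2). They use exact local oracles, a free downlink and scalar reports from all clients, and they hold with probability $3/4$.

- **Both complexities at once.** If the server chooses who uploads, then $O(\sqrt\kappa+\sqrt M\log\kappa)$ rounds and $O(\sqrt{M\kappa}+M\log\kappa)$ uploads suffice for every $\Lambda$, including the worst-client objective (Theorem 2). No Lipschitz constant appears. Each client sends $\tilde O(M)$ scalars per round. We know of no published result attaining both bounds for (2), even with convex losses.

- **Any unbiased compressor.** With Lipschitz losses, weights at most $a/M$ and $M+1$ scalars per client per round, $\tilde O(\omega+(1+\omega\sqrt{a/M})\sqrt\kappa)$ rounds suffice (Theorem 3). The guarantee concerns the objective gap itself, and the Lipschitz constant enters only through logarithms.

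- **Variance control without convexity.** Each loss is replaced by an upper envelope that touches it at the snapshot and shrinks during the epoch. The shrinkage pays for the variance client by client, so the argument tolerates arbitrary changes of the weights.

A standard chain construction shows that these rates are tight for zero-respecting protocols at high accuracy, up to logarithms in the compressed case (Theorem 4).

## 3 Related works

### 3.1 Weighting methods

For convex losses, Lan & Zhang (2023) solve (2) in the optimal $O(\sqrt\kappa)$ rounds, with every client uploading in every round. They build on the linearized max-model of Nesterov (2004, §2.3), as does our server step. Yu et al. (2023) give an accelerated federated primal-dual method. Carmon et al. (2021) reduce the oracle cost of the maximal convex loss, with bounds polynomial in the Lipschitz constant.

### 3.2 Methods for star-convex problems

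Hinder et al. (2020) accelerate the minimization of one star-convex function by line search, and Wang & Wibisono (2023) do so with random step lengths. Martínez-Rubio (2025) handles constraints, and Kuruzov et al. (2026) study networks. For averages under interpolation and bounded iterates, Fu et al. (2023) use $\tilde O(M+\min\{\kappa,M\sqrt\kappa\})$ gradients.

Using a gradient at a random point of a segment to represent a difference of values is a known device; see Cutkosky et al. (2023). Lemma 1 adds a perturbation that also yields a co-coercivity term. Our envelope is a tilted sup-convolution (Lasry & Lions, 1986), and its inner ascent resembles sharpness-aware minimization (Foret et al., 2021).

### 3.3 Compression methods

Compression of gradient differences originates in `DIANA` (Mishchenko et al., 2024) and was accelerated by Li et al. (2020). For convex averages, He et al. (2023) identify the optimal leading term $(1+\omega/\sqrt M)\sqrt\kappa$. The analogous bound for sampling is $\sqrt{M\kappa}$ (Allen-Zhu, 2017; Woodworth & Srebro, 2016). We borrow snapshots from this literature, and linear coupling from Allen-Zhu & Orecchia (2017).

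Bai et al. (2026) treat (2) with bidirectional compression and general stochastic non-convex losses. They obtain stationarity guarantees, which are not comparable with ours.

## 4 Setup

Let $M\ge2$. For a differentiable $\varphi$, write $T_\varphi(q;\theta)=\varphi(q)+\langle\nabla\varphi(q),\theta-q\rangle$. For a family $(v_i)$ of numbers, vectors or functions, write $v_\pi=\sum_i\pi_iv_i$.

**Assumption 1.** Each $f_i$ has an $L$-Lipschitz gradient on $\mathbb R^d$.

**Assumption 2.** There are a minimizer $\theta^*$ of $F$ and a number $\zeta\ge0$ such that $T_{f_i}(\theta;\theta^*)\le f_i(\theta^*)+\zeta$ for all $i$ and $\theta$.

For $\zeta=0$ this is Assumption 4 of the `ADI` paper, with its reference point taken to be a minimizer. That condition is linear in the weights, so it is equivalent to its $M$ vertex cases. Convex losses satisfy it, and $\theta^*$ need not minimize any single $f_i$. The algorithm does not need to know $\zeta$.

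**Assumption 3** (used only with compression)**.** Each $f_i$ is $\tilde L$-Lipschitz.

We are given $\theta^0$ and $R\ge\|\theta^0-\theta^*\|$. Put

$$F^*=F(\theta^*),\qquad \kappa=LR^2/\varepsilon\ge2,\qquad a=M\max_{\pi\in\Lambda}\|\pi\|_\infty\in[1,M].$$

For the capped simplex used by `ADI`, $a$ is the cap parameter. A protocol *succeeds* if its output satisfies $F(\hat\theta)-F^*\le\varepsilon+11\zeta$ with probability at least $3/4$. Repeating it and comparing values of $F$ boosts this probability.

In a *round*, the server broadcasts, and each client replies with scalars and at most one vector in $\mathbb R^d$. Such a vector is an *upload*. Real numbers are transmitted exactly, shared randomness is available, and all compressor calls are independent. The server stores $O(M)$ vectors and can maximize a concave quadratic over $\Lambda$.

## 5 Algorithms and theoretical analysis

### 5.1 Description of the algorithm

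The method runs in epochs of $m$ iterations. An epoch starts by giving the server approximations $h_i$ of the current gradients. For $j=0,\dots,m$, define $\mu_j=4L(1+j/m)$ and

$$\psi_i^j(\theta,s)=f_i(\theta+s)-\langle h_i,s\rangle-\frac{\mu_j}2\|s\|^2,\qquad
\Phi_j(\theta)=\max_{\pi\in\Lambda}\sum_i\pi_i\sup_s\psi_i^j(\theta,s).\tag{3}$$

Taking $s=0$ shows that $\Phi_j\ge F$. At the snapshot point the two are nearly equal, so resetting the envelope costs almost nothing. Raising $j$ by one lowers the envelope of client $i$ by an amount of order $\|\nabla f_i-h_i\|^2/(Lm)$. This decrease absorbs the communication errors.

Clients also use a randomized query point. Given a function $\varphi$, points $x,z$ and $\tau\in(0,1/2]$, put

$$p(t)=z+\frac{x-z}{t},\qquad e(t)=\nabla\varphi(x)-\nabla\varphi(p(t)).$$

The routine $\mathrm{Ray}(\varphi,x,z,\tau)$ draws $t,t'$ independently and uniformly from $[1-\tau,1]$ and returns

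$$q=p(t)+\mathbf 1\{t\ge t'\}\,\frac{e(t')}{3Lt}.\tag{4}$$

**Algorithm 1: one stage of `SEA` (Shrinking-Envelope Acceleration)**

**Input:** a point $y$, an integer $m\ge1$, a number $\sigma>0$, and a multiple $K\ge256m$ of $m$.

Set $H=160(1+\sigma m)L$, $\tau=4/K$ and $z=\theta^0$. Run $K/m$ epochs. In each epoch, call **Snapshot** at $y$ to obtain $(h_i)$, and then do the following for $j=1,\dots,m$.

1. The server broadcasts $z$ and $x=(1-\tau)y+\tau z$.
2. Client $i$ starts from $s_i=0$ and repeats $s_i\leftarrow(\nabla f_i(x+s_i)-h_i)/\mu_j$ exactly $\lceil\log_4(12\sqrt m)\rceil$ times. It then sets
$$\varphi_i=\psi_i^j(\cdot,s_i),\quad g_i=\nabla\varphi_i(x),\quad\Delta_i=g_i-h_i,\quad \ell_i=\varphi_i(x)+\frac{\|\Delta_i-\mu_js_i\|^2}{4L}.$$
3. The server calls **Step** to obtain weights $\pi\in\Lambda$ and a vector $u$.
4. Client $i$ draws $q_i=\mathrm{Ray}(\varphi_i,x,z,\tau)$ and sets $\Delta_i'=\nabla\varphi_i(q_i)-h_i$.
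5. The server calls **Estimate** to obtain a vector $\xi$.
6. The server updates $y\leftarrow x+u$ and $z\leftarrow z-(h_\pi+\xi)/(4H\tau)$.

**Output:** one of the $K$ new values of $y$, chosen uniformly at random.

An iteration costs each client $O(\log 2m)$ gradients and one function value. All uplink traffic within a stage takes place in the three routines, whose requirements are as follows.

**Definition 2.** The routines have *parameters* $(\sigma,\nu,\beta)$ if the following hold conditionally on the past.

- **Snapshot.** With probability at least $1-\beta$, we have $\|h_i-\nabla f_i(y)\|\le\nu$ for all $i$. Both the server and client $i$ know $h_i$.
- **Step.** With probability at least $1-\beta$,
$$\max_{\pi'\in\Lambda}\big[\ell_{\pi'}+\langle g_{\pi'},u\rangle\big]+L\|u\|^2\le\ell_\pi-\frac{\|g_\pi\|^2}{4H}+\frac\sigma H\sum_i\pi_i\|\Delta_i\|^2.\tag{5}$$
- **Estimate.** We have $\mathbb E\xi=\Delta'_\pi$ and $\mathbb E\|\xi-\Delta'_\pi\|^2\le\sigma\sum_i\pi_i\|\Delta_i'\|^2$.

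The full method takes one initial step from $\theta^0$ and then runs stages that halve the target accuracy. Appendix D.1 gives the schedule.

### 5.2 Convergence guarantees for general routines

**Theorem 1.** *Let Assumptions 1 and 2 hold. For every integer $m\ge1$ and every $\sigma>0$, the schedule of Appendix D.1 uses*

$$N=O\Big(m\log\kappa+\sqrt{(1+\sigma m)\kappa}\Big)$$

*iterations and $N/m+1$ snapshots. If the routines have parameters $(\sigma,\nu,\beta)$ with $\nu^2\le L\varepsilon/(3N)$ and $\beta\le1/(24N)$, then `SEA` succeeds.*

### 5.3 Convergence guarantees in the client selection setting

Suppose that only $b$ clients, chosen by the server, may upload in a round. Sampling them from $\pi$ implements Estimate. Step is harder, because (5) must also protect the clients that do not upload.

The server first solves the step problem on low-dimensional sketches. It then runs a perceptron on those sketches to find at most $b/2$ clients whose gradients suffice to build a step that is safe for everyone.

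**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $1\le b\le\lceil\sqrt M\rceil$ be an integer. For every $\Lambda$, `SEA` can be implemented with at most $b$ uploads per round so that it succeeds in*

$$O\left(\frac Mb\log\kappa+\Big(1+\frac{\sqrt M}b\Big)\sqrt\kappa\right)$$

*rounds. Each client sends $O(M+b^2\log(M\kappa))$ scalars per round. For $b=1$, one scalar suffices.*

**Corollary 1.** *In the setting of Theorem 2, let $\kappa\ge M\log_2^2M$ and $b=\lceil\sqrt M\rceil$. Then `SEA` succeeds with $O(\sqrt\kappa)$ rounds and $O(\sqrt{M\kappa})$ uploads. If $d\ge M^{3/2}\log(M\kappa)$, the entire uplink, scalars included, consists of $O(d\sqrt{M\kappa})$ real numbers.*

### 5.4 Convergence guarantees in the compression setting

Now every client uploads through the same type of compressor, as in `ADI`. No uncompressed upload is made, even at snapshots.

**Theorem 3.** *Let Assumptions 1–3 hold, and let $\mathcal Q$ be any unbiased compressor with parameter $\omega$.*

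1. *With at most $M+1$ scalars per client per round, `SEA` succeeds in*
$$\tilde O\Big(\omega+\big(1+\omega\sqrt{a/M}\big)\sqrt\kappa\Big)\quad\text{rounds.}$$
2. *With one scalar per client per round, it succeeds in*
$$\tilde O\Big(\omega+\big(\sqrt\omega+\omega\sqrt{a/M}\big)\sqrt\kappa\Big)\quad\text{rounds.}$$

*Here $\tilde O$ hides logarithms of $M$, $\omega$, $\kappa$ and $2+\tilde L^2/(L\varepsilon)$.*

The two bounds agree when $\omega\ge M/a$. In that range, `RandK` sends $\tilde O\big(d(1+\sqrt{a\kappa/M})\big)$ coordinates per client, compared with $d\sqrt\kappa$ for an uncompressed accelerated method.

### 5.5 Lower bounds

The earlier lower bounds cited above are not stated for our scalar reports or for general $\Lambda$. We therefore adapt the chain arguments of Arjevani & Shamir (2015), Woodworth & Srebro (2016) and He et al. (2023).

Let $\theta^0=0$. A coordinate is *public* once it has been nonzero in a vector received by the server. It is *available* to a client if it is public or has been nonzero in one of that client's gradients. A protocol is *zero-respecting* if clients query and upload only vectors supported on their available coordinates, and the output is supported on public coordinates.

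Scalars and the number of local queries are unrestricted. Our protocols, with client selection or with `RandK`, belong to this class.

**Theorem 4.** *Let $\Lambda$ contain the uniform weights, let $\kappa\ge17M$, and let $d\ge\sqrt{M\kappa}$. Suppose a zero-respecting protocol succeeds, with $\zeta=0$, on all convex, $L$-smooth, $LR$-Lipschitz instances that have a minimizer within distance $R$ of $0$.*

*In the worst case it needs $\Omega(\sqrt\kappa)$ rounds and $\Omega(\sqrt{M\kappa})$ uploads. If all uploads pass through `RandK` with parameter $\omega$, it also needs $\Omega(\omega\sqrt{a\kappa/M})$ rounds.*

Within this class and for $\kappa\ge17M\log_2^2M$, Theorem 2 is therefore tight up to constants for every $b$ in its range. Theorem 3(1) is tight up to logarithms.

## 6 Discussion

With scalar reports and server-chosen uploads, adversarial weights and star-convex losses cost no more rounds or uploads than convex averaging, up to constants at high accuracy. A price for weighting appears when all clients must compress equally. Within the class of Theorem 4, that price is a factor $\sqrt a$ in the compression term.

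The upper bounds need exact local oracles, a free downlink and a server that stores $O(M)$ vectors. Clients that do not upload must still report scalars. The lower bounds do not cover arbitrary encodings. We leave open the case of stochastic oracles, and whether Corollary 1 can be achieved with a constant number of scalars per client per round.

## A Additional comparison with prior works

The table shows leading terms without logarithms. For finite-sum methods, one component gradient counts as one upload. The `ADI` entry shows only its stated dependence on $\omega$, $M$ and $\varepsilon$, for its own criterion.

| Method | Weights | Losses | Rounds | Uploads |
|---|---|---|---|---|
| Allen-Zhu (2017), mini-batch | uniform | convex | $\sqrt\kappa$ | $\sqrt{M\kappa}$ |
| Lan & Zhang (2023) | any $\Lambda$ | convex | $\sqrt\kappa$ | $M\sqrt\kappa$ |
| Fu et al. (2023) | uniform | star-convex average, interpolation | – | $\min\{\kappa,M\sqrt\kappa\}$ |
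| **Corollary 1** | any $\Lambda$ | star-convex | $\sqrt\kappa$ | $\sqrt{M\kappa}$ |
| He et al. (2023) | uniform | convex | $(1+\omega/\sqrt M)\sqrt\kappa$ | compressed |
| `ADI` | capped | star-convex, Lipschitz | $(\omega^{3/2}+\sqrt M)/\varepsilon$ | compressed |
| **Theorem 3(1)** | any $\Lambda$ | star-convex, Lipschitz | $(1+\omega\sqrt{a/M})\sqrt\kappa$ | compressed |

The two bold rows use $\tilde O(M)$ scalars per client per round.

## B General inequalities and notation

If $\varphi$ has an $L$-Lipschitz gradient, then

$$|\varphi(\theta)-T_\varphi(q;\theta)|\le\tfrac L2\|\theta-q\|^2.\tag{Sm}$$

For a fixed symmetric matrix $B$ and independent bounded random symmetric matrices $Y_i$, Tropp (2012, Lemma 3.4) gives

$$\mathbb E\operatorname{tr}\exp\Big(B+\sum_iY_i\Big)\le\operatorname{tr}\exp\Big(B+\sum_i\log\mathbb Ee^{Y_i}\Big).\tag{Tr}$$

Let $W\in\mathbb R^{k\times d}$ have independent $N(0,1/k)$ entries. For $\|v\|,\|v'\|\le1$ and $\eta\in(0,1)$, the Johnson–Lindenstrauss estimate reads

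$$\Pr\big[|\langle Wv,Wv'\rangle-\langle v,v'\rangle|>\eta\big]\le4e^{-k\eta^2/8}.\tag{JL}$$

It follows by applying $\Pr[|\chi^2_k/k-1|\ge\eta]\le2e^{-k\eta^2/8}$ (Wainwright, 2019, Example 2.11) to $v+v'$ and $v-v'$.

Given numbers $c_i$, vectors $w_i$ and $H>0$, the operation $\mathrm{Model}(c,w,H)$ returns

$$\pi\in\arg\max_{\pi'\in\Lambda}\Big\{c_{\pi'}-\frac{\|w_{\pi'}\|^2}{2H}\Big\},\qquad v=-\frac{w_\pi}H.$$

The $i$-th partial derivative of this objective at $\pi$ is $c_i+\langle w_i,v\rangle$. First-order optimality therefore gives

$$c_{\pi'}+\langle w_{\pi'},v\rangle\le c_\pi-H\|v\|^2\qquad\text{for all }\pi'\in\Lambda.\tag{Mod}$$

## C Auxiliary lemmas

The first lemma replaces convexity between consecutive iterates. It uses smoothness alone.

**Lemma 1.** *Let $\varphi$ have an $L$-Lipschitz gradient, let $\tau\in(0,1/2]$, and let $x=(1-\tau)y+\tau z$. Then $q=\mathrm{Ray}(\varphi,x,z,\tau)$ satisfies*

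$$\varphi(x)\le(1-\tau)\varphi(y)+\tau\,\mathbb ET_\varphi(q;z)-\frac1{18L}\mathbb E\|\nabla\varphi(q)-\nabla\varphi(x)\|^2.$$

*Proof.* For every point $x'$,

$$\frac{d}{dt}\Big[t\,\varphi\Big(z+\frac{x'-z}t\Big)\Big]=T_\varphi\Big(z+\frac{x'-z}t;\,z\Big).$$

Fix $t'$ and put $\delta=e(t')/(3L)$. Integrate this identity over $[1-\tau,t']$ with $x'=x$, and over $[t',1]$ with $x'=x+\delta$. Since $p(1-\tau)=y$, we get

$$\tau\,\mathbb E[T_\varphi(q;z)\mid t']=\varphi(x+\delta)-(1-\tau)\varphi(y)-t'\big[\varphi(p(t')+\delta/t')-\varphi(p(t'))\big].$$

By (Sm) and $t'\ge1/2$, the right side is at least

$$\varphi(x)-(1-\tau)\varphi(y)+\langle e(t'),\delta\rangle-\frac{3L}2\|\delta\|^2
=\varphi(x)-(1-\tau)\varphi(y)+\frac{\|e(t')\|^2}{6L}.$$

By (4), $\|\nabla\varphi(q)-\nabla\varphi(x)\|\le\|e(t)\|+\frac23\|e(t')\|$. Since $t$ and $t'$ have the same law,

$$\mathbb E\|\nabla\varphi(q)-\nabla\varphi(x)\|^2\le\tfrac{25}9\mathbb E\|e(t')\|^2\le3\,\mathbb E\|e(t')\|^2.$$

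Averaging over $t'$ completes the proof. ∎

The second lemma collects the properties of the envelope.

**Lemma 2.** *Let Assumptions 1 and 2 hold. At iteration $j$ of an epoch, the following hold for all $i$, $u$ and $q$.*

1. $\ell_i\le\varphi_i(x)+\|\Delta_i\|^2/(256Lm)$.
2. $\sup_s\psi_i^j(x+u,s)\le\ell_i+\langle g_i,u\rangle+L\|u\|^2$.
3. $\varphi_i(y)\le\sup_s\psi_i^{j-1}(y,s)-\|\Delta_i\|^2/(42Lm)$.
4. $T_{\varphi_i}(q;\theta^*)\le f_i(\theta^*)+\zeta+\|\nabla\varphi_i(q)-h_i\|^2/(8L)$.

*Moreover, a snapshot of accuracy $\nu$ at $y$ gives $\Phi_0(y)\le F(y)+\nu^2/(6L)$.*

*Proof.* Drop the index $i$. Write $\mu=\mu_j\in[4L,8L]$ and $\rho=\Delta-\mu s$, where $s$ is the shift computed in line 2.

The map iterated in line 2 is a $\frac14$-contraction. Denote its iterates by $s^{(k)}$, with $s^{(0)}=0$ and $s=s^{(n)}$. Then $\|s^{(k+1)}-s^{(k)}\|\le4^{-k}\|s^{(1)}\|$, and hence $\|s^{(n+1)}\|\ge\frac23\|s^{(1)}\|$. We have $\Delta=\mu s^{(n+1)}$, $\rho=\mu(s^{(n+1)}-s^{(n)})$ and $4^n\ge12\sqrt m$. Therefore

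$$\|\rho\|\le\frac{\|\Delta\|}{8\sqrt m},\qquad\|s\|\ge\frac{\|\Delta\|-\|\rho\|}{\mu}\ge\frac{7\|\Delta\|}{64L}.\tag{6}$$

The first inequality gives claim 1.

For claim 2, (Sm) gives, for every $s'$,

$$\begin{aligned}
\psi^j(x+u,s+s')&\le\varphi(x)+\langle g,u\rangle+\langle\rho,s'\rangle+\tfrac L2\|u+s'\|^2-\tfrac\mu2\|s'\|^2\\
&\le\varphi(x)+\langle g,u\rangle+L\|u\|^2+\langle\rho,s'\rangle-L\|s'\|^2.
\end{aligned}$$

The last two terms sum to at most $\|\rho\|^2/(4L)$.

Claim 3 follows from $\varphi(y)=\psi^{j-1}(y,s)-(2L/m)\|s\|^2$, from (6), and from $49/2048\ge1/42$.

For claim 4, expanding the definitions gives

$$T_\varphi(q;\theta^*)=T_f(q+s;\theta^*)+\langle\nabla\varphi(q)-h,s\rangle-\tfrac\mu2\|s\|^2.$$

Assumption 2 bounds the first term. The other two sum to at most $\|\nabla\varphi(q)-h\|^2/(2\mu)$.

Finally, at a snapshot, every $s'$ satisfies

$$\psi^0(y,s')\le f(y)+\nu\|s'\|-\tfrac{3L}2\|s'\|^2\le f(y)+\frac{\nu^2}{6L}.\qquad∎$$

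The next two lemmas implement Step from approximate gradients.

**Lemma 3.** *Let $H\ge4L$. Suppose vectors $\tilde g_i$ and numbers $\eta_i\ge0$ satisfy $\|g_{\pi'}-\tilde g_{\pi'}\|^2\le\eta_{\pi'}$ for all $\pi'\in\Lambda$. Put $c_i=\ell_i+\eta_i/H$ and $(\pi,u)=\mathrm{Model}(c,\tilde g,H)$. Then the left side of (5) is at most*

$$\ell_\pi-\frac{\|g_\pi\|^2}{4H}+\frac{3\eta_\pi}{2H}.$$

*Proof.* For $\pi'\in\Lambda$ we have $\langle g_{\pi'}-\tilde g_{\pi'},u\rangle\le\eta_{\pi'}/H+H\|u\|^2/4$. By (Mod) and $L\le H/4$, the left side of (5) is at most

$$c_\pi-\frac H2\|u\|^2=c_\pi-\frac{\|\tilde g_\pi\|^2}{2H}.$$

Now use $\|\tilde g_\pi\|^2\ge\frac12\|g_\pi\|^2-\eta_\pi$. ∎

In particular, the choice $\tilde g_i=h_i$ and $\eta_i=\|\Delta_i\|^2$ gives (5) for every $\sigma\ge3/2$. Each client then sends only $c_i$. We call this the *one-scalar step*.

**Lemma 4.** *Fix vectors $\Delta_1,\dots,\Delta_M$. Let $P$ be the orthogonal projector onto the span of independent messages $\mathcal Q(\Delta_1),\dots,\mathcal Q(\Delta_M)$. Let $\beta\in(0,1)$ and $\lambda=\ln(8M/\beta)$. With probability at least $1-\beta$, all $\pi\in\Lambda$ simultaneously satisfy*

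$$\|(I-P)\Delta_\pi\|^2\le\frac{2\lambda\omega a}M\sum_i\pi_i\|\Delta_i\|^2.$$

*Proof.* Let $X_i$ project onto the span of the single vector $\mathcal Q(\Delta_i)$, and put $C_i=\mathbb EX_i$. Let $\hat\Delta_i=\Delta_i/\|\Delta_i\|$, or $0$ if $\Delta_i=0$. For every fixed $v$, Cauchy–Schwarz gives

$$\langle\Delta_i,v\rangle^2=\big(\mathbb E\langle\mathcal Q(\Delta_i),X_iv\rangle\big)^2\le\omega\|\Delta_i\|^2\,v^\top C_iv.$$

Thus $\hat\Delta_i\hat\Delta_i^\top\preceq\omega C_i$.

Put $c=1-1/e$ and $Y=\sum_i(cC_i-X_i)$. Since $X_i$ is a projector, $\log\mathbb Ee^{-X_i}=\log(I-cC_i)\preceq-cC_i$. Hence (Tr) gives $\mathbb E\operatorname{tr}e^Y\le d$. Also $\operatorname{tr}Y\ge-M$, so

$$\mathbb E\operatorname{tr}(e^Y-I-Y)\le M.$$

The function $e^t-1-t$ is nonnegative, and it is at least $e^t/2$ for $t\ge2$. Since $\lambda\ge2$, Markov's inequality gives $Y\preceq\lambda I$ except with probability at most $2Me^{-\lambda}\le\beta$.

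On this event, take a unit vector $v$ with $Pv=0$. Then $X_iv=0$ for all $i$, so

$$\sum_i\langle\hat\Delta_i,v\rangle^2\le\frac\omega c\,v^\top Yv\le2\lambda\omega.$$

Cauchy–Schwarz now gives $\langle\Delta_\pi,v\rangle^2\le2\lambda\omega\sum_i\pi_i^2\|\Delta_i\|^2$. Use $\pi_i\le a/M$ and maximize over $v$. ∎

## D Missing proofs

### D.1 Analysis for general routines

We begin with the descent lemma.

**Lemma 5.** *Let Assumptions 1 and 2 hold. Condition on everything up to line 3 of iteration $j$, and suppose that (5) holds. Then the updated points $y^+,z^+$ satisfy*

$$\Phi_j(y^+)-F^*+2H\tau^2\,\mathbb E\|z^+-\theta^*\|^2\le(1-\tau)\big(\Phi_{j-1}(y)-F^*\big)+2H\tau^2\|z-\theta^*\|^2+\tau\zeta.$$

*Proof.* Under the conditioning, $\pi$ and all $\varphi_i$ are fixed. Put

$$D=\sum_i\pi_i\|\Delta_i\|^2,\qquad A=\sum_i\pi_i\,\mathbb E\|\nabla\varphi_i(q_i)-g_i\|^2,\qquad\hat g=h_\pi+\xi.$$

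Then $\sum_i\pi_i\mathbb E\|\Delta_i'\|^2\le2(D+A)$. The properties of Estimate and Jensen's inequality give

$$\mathbb E\hat g=\sum_i\pi_i\mathbb E\nabla\varphi_i(q_i),\qquad\mathbb E\|\hat g\|^2\le2\|g_\pi\|^2+2A+2\sigma(D+A).\tag{7}$$

Lemma 2(2), inequality (5) and Lemma 2(1) yield

$$\Phi_j(y^+)\le\varphi_\pi(x)-\frac{\|g_\pi\|^2}{4H}+\Big(\frac\sigma H+\frac1{256Lm}\Big)D.\tag{8}$$

Apply Lemma 1 to each $\varphi_i$, and then Lemma 2(3). Since $1-\tau\ge2/3$,

$$\varphi_\pi(x)\le(1-\tau)\Phi_{j-1}(y)-\frac D{64Lm}-\frac A{18L}+\tau\sum_i\pi_i\mathbb ET_{\varphi_i}(q_i;z).\tag{9}$$

By Lemma 2(4), by (7), and because $f_\pi(\theta^*)\le F^*$,

$$\sum_i\pi_i\mathbb ET_{\varphi_i}(q_i;z)\le F^*+\zeta+\frac{D+A}{4L}+\langle\mathbb E\hat g,z-\theta^*\rangle.\tag{10}$$

The update of $z$ gives the identity

$$\tau\langle\mathbb E\hat g,z-\theta^*\rangle=2H\tau^2\big(\|z-\theta^*\|^2-\mathbb E\|z^+-\theta^*\|^2\big)+\frac{\mathbb E\|\hat g\|^2}{8H}.\tag{11}$$

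Combine (7)–(11). The terms in $\|g_\pi\|^2$ cancel. Recall that $\tau\le1/(64m)$ and $H=160(1+\sigma m)L$. The coefficient of $D$ is

$$\frac1{256Lm}+\frac\tau{4L}+\frac{5\sigma}{4H}-\frac1{64Lm}\le\frac1{Lm}\Big(\frac1{256}+\frac1{256}+\frac1{128}-\frac1{64}\Big)=0.$$

The coefficient of $A$ is

$$\frac\tau{4L}+\frac{1+\sigma}{4H}-\frac1{18L}\le\frac1L\Big(\frac1{256}+\frac1{640}-\frac1{18}\Big)<0.\qquad∎$$

**Proof of Theorem 1.**

*Schedule.* Put $\varepsilon_l=3LR^2\,2^{-l}$. Run stages $l=1,2,\dots$ up to and including the first with $\varepsilon_l\le\varepsilon/8$. Thus $\varepsilon_l>\varepsilon/16$ in every stage. Stage $l$ starts from the output of the previous stage. Its length $K_l$ is the smallest multiple of $m$ that is at least

$$\max\Big\{256m,\ \sqrt{32HR^2/\varepsilon_l}\Big\}.$$

Summing a geometric series gives the stated bound on $N=\sum_lK_l$.

*Failures.* We analyze a repaired run. In it, an inaccurate snapshot is replaced by the exact gradients. A Step output that violates (5) is replaced by the output of Lemma 3 with $\tilde g_i=g_i$ and $\eta_i=0$. There are at most $3N$ calls that can fail. The real and repaired runs therefore coincide with probability at least $1-3N\beta\ge7/8$.

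*Initial step.* Take a snapshot at $\theta^0$, collect $c_i=f_i(\theta^0)$, and compute $(\pi,u)=\mathrm{Model}(c,h,2L)$. By (Sm) and (Mod),

$$F(\theta^0+u)\le c_\pi-2L\|u\|^2+\nu\|u\|+\tfrac L2\|u\|^2\le c_\pi-L\|u\|^2+\frac{\nu^2}{2L}.$$

Assumption 2 and $\|h_\pi\|=2L\|u\|$ give $c_\pi\le F^*+\zeta+(2L\|u\|+\nu)R$. Since $\nu\le LR$,

$$F(\theta^0+u)-F^*\le LR^2+\nu R+\frac{\nu^2}{2L}+\zeta\le\varepsilon_0+\zeta.$$

The first stage starts from $\theta^0+u$.

*One stage.* Let $E_0$ be the expected objective gap of the input. For $k\ge1$, let $E_k$ be the expectation of $\Phi_j(y)-F^*$ just after the $k$-th iteration, with the envelope used in that iteration. Let $Z_k$ be the corresponding value of $\mathbb E\|z-\theta^*\|^2$. All these quantities are nonnegative, and $Z_0\le R^2$.

Every envelope dominates $F$. By the last claim of Lemma 2, starting a new epoch therefore raises the envelope value at $y$ by at most $\nu^2/(6L)$. Lemma 5 then gives

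$$E_k+2H\tau^2Z_k\le(1-\tau)E_{k-1}+2H\tau^2Z_{k-1}+\tau\zeta+\frac{\nu^2}{6L}.$$

Sum over $k=1,\dots,K$ and divide by $\tau K=4$. The expected objective gap of the output is at most

$$\frac1K\sum_{k=1}^KE_k\le\frac{E_0}4+\frac{8HR^2}{K^2}+\frac{K\nu^2}{24L}+\zeta.$$

*All stages.* In stage $l$, the second term is at most $\varepsilon_l/4$. The third is at most $\varepsilon/72\le\varepsilon_l/4$. By induction, the expected gap after stage $l$ is at most $\varepsilon_l+4\zeta/3$.

The final expected gap is thus at most $\varepsilon/8+4\zeta/3$. By Markov's inequality, the gap of the repaired run exceeds $\varepsilon+11\zeta$ with probability at most $1/8$. Adding the probability that the two runs differ proves the theorem. ∎

### D.2 Analysis in the client selection setting

**Proof of Theorem 2.** Take $m=\lceil M/b\rceil$, $\sigma=10/b$ and $\beta=1/(24N)$.

*Snapshot.* The clients upload their exact gradients over $m$ rounds, so $\nu=0$.

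*Estimate.* The server samples $b$ indices independently from $\pi$ and averages the corresponding vectors $\Delta_i'$. The result is unbiased, with variance at most $\frac1b\sum_i\pi_i\|\Delta'_i\|^2$.

*Step.* For $b=1$, use the one-scalar step. For $b\ge2$, the construction has three parts.

**(a) Solve the model on sketches.** Let $P$ project onto $\operatorname{span}(h_1,\dots,h_M)$. The server broadcasts an orthonormal basis of this space once per epoch. Put

$$r_i=(I-P)g_i=(I-P)\Delta_i,\qquad \hat r_i=r_i/\|r_i\|,$$

with $\hat r_i=0$ if $r_i=0$. Note that $\|r_i\|\le\|\Delta_i\|$.

Draw a fresh shared Gaussian matrix $W$ as in (JL), with $k=\lceil8b^2\ln(4M^2/\beta)\rceil$ rows. Client $i$ reports $\ell_i$, $\|r_i\|$, $W\hat r_i$ and the coordinates of $Pg_i$. This is at most $M+k+2$ scalars. By (JL) and a union bound, with probability at least $1-\beta$,

$$|\langle W\hat r_i,W\hat r_{i'}\rangle-\langle\hat r_i,\hat r_{i'}\rangle|\le1/b\qquad\text{for all }i,i'.\tag{12}$$

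We prove (5) on this event. The server sets

$$c_i=\ell_i+\frac{9\|r_i\|^2}{bH},\qquad w_i=(Pg_i,\,Wr_i),\qquad(\pi,v)=\mathrm{Model}(c,w,H).$$

Write $v=(v_0,\bar v)$, where $v_0$ lies in the range of $P$ and $\bar v\in\mathbb R^k$.

**(b) Choose the uploading clients.** Put $\alpha=\|\bar v\|/\sqrt b$ and start from $\bar p=0$. While some $i$ satisfies

$$\langle W\hat r_i,\bar p-\bar v\rangle>2\alpha,$$

record that index and replace $\bar p$ by $\bar p-\alpha W\hat r_i$.

We count the updates as in the perceptron argument (Novikoff, 1962). If $\bar v=0$, there are none. Otherwise, (12) gives $\|W\hat r_i\|^2\le2$, so each update lowers $\|\bar p-\bar v\|^2$ by more than $4\alpha^2-2\alpha^2=2\|\bar v\|^2/b$. The loop therefore stops after $n\le b/2$ updates, and $\|\bar p\|\le2\|\bar v\|$. If (12) fails, the server simply cuts the loop off after $\lfloor b/2\rfloor$ updates.

The recorded clients $i_1,\dots,i_n$ upload their vectors $r_i$. The server forms

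$$p=-\alpha\sum_{t=1}^n\hat r_{i_t},\qquad u=v_0+p,$$

and returns $(\pi,u)$. Observe that $Wp=\bar p$ and $Pp=0$.

**(c) Verify (5).** By (12),

$$\|p\|^2\le\|\bar p\|^2+\frac{\alpha^2n^2}b\le5\|\bar v\|^2,\qquad\text{so}\qquad\|u\|^2\le5\|v\|^2.$$

By (12) and the stopping rule, every client $i$ satisfies

$$\langle\hat r_i,p\rangle\le\langle W\hat r_i,\bar p\rangle+\frac{\alpha n}b\le\langle W\hat r_i,\bar v\rangle+3\alpha.$$

Since $\langle g_i,u\rangle=\langle Pg_i,v_0\rangle+\langle r_i,p\rangle$, it follows that

$$\ell_i+\langle g_i,u\rangle\le\ell_i+\langle w_i,v\rangle+\frac{3\|r_i\|\|v\|}{\sqrt b}\le c_i+\langle w_i,v\rangle+\frac H4\|v\|^2.$$

By (Mod) and $5L\le H/4$, the left side of (5) is at most

$$c_\pi-\frac H2\|v\|^2=c_\pi-\frac{\|w_\pi\|^2}{2H}.$$

Let $D=\sum_i\pi_i\|\Delta_i\|^2$. Applying (12) once more gives

$$\|w_\pi\|^2\ge\|g_\pi\|^2-\frac1b\Big(\sum_i\pi_i\|r_i\|\Big)^2\ge\|g_\pi\|^2-\frac Db.$$

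Also $c_\pi\le\ell_\pi+9D/(bH)$. Hence (5) holds with $\sigma=10/b$.

*Cost.* An iteration takes at most three rounds, each with at most $b$ uploads. The snapshots take $N+m$ rounds in total. Since $\sigma m=O(M/b^2)$, Theorem 1 gives the stated number of rounds. Finally, $k=O(b^2\log(M\kappa))$. ∎

**Proof of Corollary 1.** For $\kappa\ge M\log_2^2M$,

$$\sqrt M\log\kappa=\sqrt M\log M+\sqrt M\log(\kappa/M)=O(\sqrt\kappa).$$

Theorem 2 thus gives $O(\sqrt\kappa)$ rounds. Each round carries $O(\sqrt M)$ uploads and $O(M^2\log(M\kappa))$ scalars in total. Under the condition on $d$, the latter count is $O(d\sqrt M)$. ∎

### D.3 Analysis in the compression setting

**Proof of Theorem 3.** Take $m=\lceil\omega\rceil$, $\beta=(2M\omega\kappa)^{-C}$ and $\lambda=\ln(8M/\beta)$, where $C$ is an absolute constant. Set

$$\sigma=\frac{3\lambda\omega a}M\ \text{ in part 1},\qquad\sigma=\frac32+\frac{\omega a}M\ \text{ in part 2}.$$

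In both cases $N=O(\omega\log\kappa+\omega\sqrt{\lambda\kappa})$. Hence $\beta\le1/(24N)$ once $C$ is large enough. Put $\nu^2=L\varepsilon/(3N)$.

*Snapshot.* Start from $h_i=0$ and repeat

$$h_i\leftarrow h_i+\frac1\omega\mathcal Q\big(\nabla f_i(y)-h_i\big).$$

By Definition 1, each repetition multiplies the expected squared error by at most $1-1/\omega$. By Assumption 3, the initial error is at most $\tilde L$. After $\lceil\omega\ln(2+M\tilde L^2/(\beta\nu^2))\rceil$ rounds, Markov's inequality and a union bound show that all errors are at most $\nu$ with probability at least $1-\beta$.

*Estimate.* Use $\xi=\sum_i\pi_i\mathcal Q(\Delta_i')$. It is unbiased. By independence, its variance is at most

$$\omega\sum_i\pi_i^2\|\Delta_i'\|^2\le\frac{\omega a}M\sum_i\pi_i\|\Delta'_i\|^2.$$

*Step.* In part 2, use the one-scalar step. In part 1, each client first sends $\mathcal Q(\Delta_i)$. The server broadcasts an orthonormal basis of the span of these messages; let $P$ be the projector onto it. Put

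$$\tilde g_i=h_i+P\Delta_i,\qquad\eta_i=\frac{2\lambda\omega a}M\|\Delta_i\|^2.$$

Client $i$ reports $\ell_i+\eta_i/H$ and the at most $M$ coordinates of $P\Delta_i$. Lemmas 4 and 3 then give (5) with probability at least $1-\beta$.

*Cost.* An iteration takes $O(1)$ rounds and a snapshot takes $\tilde O(m)$ rounds. The total is therefore $\tilde O(N)$. In part 1 we have $\sigma m=\tilde O(\omega^2a/M)$, and in part 2 we have $\sigma m=O(\omega+\omega^2a/M)$. Theorem 1 gives both bounds. ∎

### D.4 Lower bounds

**Proof of Theorem 4.** Fix an integer $T\ge1$ and a number $c>0$. Let $\varrho(t)=t^2/2$ for $|t|\le c$ and $\varrho(t)=c|t|-c^2/2$ otherwise. On coordinates $x_1,\dots,x_T$, with the constant $x_0=c$, define

$$\chi_{\rm odd}(x)=\frac L2\sum_{t\le T\text{ odd}}\varrho(x_{t-1}-x_t),\qquad
\chi_{\rm even}(x)=\frac L2\sum_{2\le t\le T\text{ even}}\varrho(x_{t-1}-x_t).$$

Call the $t$-th summand *link* $t$. The links of each function involve disjoint coordinates. Both functions are therefore convex, nonnegative, $L$-smooth and $(Lc\sqrt T/2)$-Lipschitz. Both vanish at $(c,\dots,c)$. If $x_T=0$, the $T$ differences sum to $c$, and Jensen's inequality gives

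$$\chi_{\rm odd}(x)+\chi_{\rm even}(x)\ge\frac{LT}2\varrho(c/T)=\frac{Lc^2}{4T}.\tag{13}$$

The *progress* of a chain is the largest index of a public coordinate in it, initially $0$. A link whose two coordinates are zero has zero gradient. By induction, at progress $p$ only an owner of link $p+1$ can have coordinate $p+1$ available, and nobody has a later one. Progress thus grows by at most one per round, and only through an upload by an owner of the next link.

In each instance below, $F^*=0$ is attained at a point of norm $R$, the losses are $LR$-Lipschitz, and at most $\sqrt{M\kappa}$ coordinates are used. The assumption $\kappa\ge17M$ ensures $T\ge1$.

*Rounds.* Let $T=\lfloor\sqrt{\kappa/13}\rfloor$ and $c=R/\sqrt T$. Give $\chi_{\rm odd}$ to $\lfloor M/2\rfloor$ clients and $\chi_{\rm even}$ to the rest. Uniform weights give each group mass at least $1/3$. After fewer than $T$ rounds the output has $x_T=0$. By (13), its gap is at least $LR^2/(12T^2)>\varepsilon$.

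*Uploads.* Let $J=\lfloor M/2\rfloor$, $T=\lfloor\sqrt{\kappa/(9M)}\rfloor$ and $c=R/\sqrt{JT}$. Split the clients into $J$ pairs, and give each pair the two functions of a separate chain. A leftover client gets the zero function. An upload advances at most one chain, by one. With fewer than $JT/2$ uploads, at least $J/2$ chains are unfinished. Uniform weights and (13) then give a gap of at least

$$\frac1M\cdot\frac J2\cdot\frac{Lc^2}{4T}=\frac{LR^2}{8MT^2}>\varepsilon.$$

Hence $JT/2=\Omega(\sqrt{M\kappa})$ uploads are necessary.

*Compressed rounds.* Relabel the clients so that some point of $\Lambda$ puts weight $a/M$ on client 1. Average this point with the uniform weights. The result puts weight at least $a/(2M)$ on client 1 and at least $1/4$ on the other clients together.

Let $T=\lfloor\sqrt{a\kappa/(17M)}\rfloor$ and $c=R/\sqrt T$. Give $\chi_{\rm odd}$ to client 1 and $\chi_{\rm even}$ to all the others. If the chain is unfinished, (13) gives a gap of at least $aLR^2/(16MT^2)>\varepsilon$.

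Finishing the chain requires at least $T/2$ advances by client 1. In any round, `RandK` keeps the required coordinate with conditional probability $1/\omega$. By Markov's inequality, the probability of finishing within $n$ rounds is at most $2n/(\omega T)$. Success with probability $3/4$ therefore forces $n\ge3\omega T/8=\Omega(\omega\sqrt{a\kappa/M})$. ∎
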